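# A coupling proof of consistency for the sieve bootstrap

Claude

*Autonomous unpublished manuscript*

We give a short proof of Bühlmann's (1997) theorem that the autoregressive sieve bootstrap is consistent for smooth functions of means. The data come from an invertible linear process with i.i.d. innovations and coefficients satisfying $\sum j|\psi_j|<\infty$. We drive the fitted and the true process by the same random numbers and show that their normalized sums are close in mean square, uniformly in the number of summands.

The proof needs neither Baxter's inequality, nor Wiener's theorem, nor a central limit theorem for triangular arrays. It allows autoregressive orders $p\to\infty$ with $p=o(n^{1/2})$, and uses two moments fewer than the original. The conclusion holds in the sense of weak convergence, and uniformly for distribution functions when the limiting variances are positive. An example shows that this proviso, tacit in the original, cannot be omitted.

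*Keywords:* AR(∞); autoregressive approximation; coupling; linear process; Mallows metric; resampling; Yule–Walker equations

## 1. Introduction

The sieve bootstrap fits an autoregression of growing order to a time series and feeds it with resampled residuals. Kreiss (1992) justified it for linear processes with exponentially decaying coefficients. Bühlmann (1997, Theorem 3.3) proved consistency for smooth functions of means under polynomial decay, and that theorem is our subject.

Bühlmann's proof has an analytic and a probabilistic part. The first controls the fitted moving-average coefficients through almost sure rates for Yule–Walker estimates, Baxter's (1962) inequality and an estimation version of Wiener's theorem (Bühlmann 1995). The second establishes convergence of the finite-dimensional bootstrap distributions, truncates the bootstrap process, splits it into large and small blocks and verifies Lindeberg's condition. Later work has widened the scope. Bickel and Bühlmann (1999) treat empirical processes by means of a new mixing notion. Kreiss, Paparoditis and Politis (2011) identify the bootstrap limit for nonlinear data; they too rely on Baxter's inequality and a weighted Wiener lemma.

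We argue by continuity. A linear process is specified by a mean, a filter and an innovation law. We show that its normalized sums depend continuously on these three objects, *uniformly in the sample size*, with the plain $\ell^1$ distance between filters. This shortens both parts of the proof. The fitted filter now only has to converge in $\ell^1$, in probability, and that can be read off the Yule–Walker equations. Moreover, the bootstrap sum inherits its limit from one fixed process.

The ingredients have a history. Coupling in the Mallows metric is the method of Bickel and Freedman (1981), and the reduction to deterministic sequences of models is that of Beran (1984). Doukhan and Neumann (2008) discuss couplings for autoregressive bootstraps. Closest in spirit is Poskitt (2008), who applies the Mallows metric to the sieve bootstrap, although Kreiss *et al.* (2011) give a counterexample to his general theorem. The variance bound in Lemma 4.3 goes back to Hannan (1973) and Wu (2005). Taking the minimum of two bounds on a dependence coefficient is familiar from $m$-dependent approximation (cf. Liu and Wu 2010). Our $\ell^2$ treatment of the Yule–Walker equations is in the tradition of Berk (1974), and Krampe, Kreiss and Paparoditis (2018) also reach $\ell^1$ bounds through weighted sums of squares. What we add is the application of the variance bound to the *difference* between the fitted and the true statistic, and the resulting short, complete proof.

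Section 2 defines the procedure. Section 3 states the results, first for the mean and then for nonlinear estimators. Section 4 contains all proofs.

## 2. Definition of the sieve bootstrap

Let $X_1,\dots,X_n$ be a sample from a stationary process with mean $\mu$ and autocovariances $R(k)$. Put
$$\hat R(k)=n^{-1}\sum_{t=1}^{n-|k|}(X_t-\bar X)(X_{t+|k|}-\bar X).$$
Given an order $p=p(n)$, let $\hat\phi_0=1$ and let $\hat\phi_1,\dots,\hat\phi_p$ solve the Yule–Walker equations
$$\sum_{j=0}^p\hat\phi_j\hat R(k-j)=0,\qquad k=1,\dots,p.\tag{2.1}$$
Subtract from the residuals $\sum_{j=0}^p\hat\phi_j(X_{t-j}-\bar X)$, $p<t\le n$, their average. Call the results $\tilde\varepsilon_t$, and their empirical distribution $\hat F$.

Given the data, draw $\varepsilon_t^*$, $t\in\mathbb Z$, independently from $\hat F$. The bootstrap process is the stationary solution of $\sum_{j=0}^p\hat\phi_j(X^*_{t-j}-\bar X)=\varepsilon_t^*$, namely
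$$X_t^*=\bar X+\sum_{j\ge0}\hat\psi_j\varepsilon^*_{t-j},\qquad \sum_{j\ge0}\hat\psi_jz^j=\Big(\sum_{j=0}^p\hat\phi_jz^j\Big)^{-1}.\tag{2.2}$$
Lemma 4.1 shows in passing that this is well defined with probability tending to one, which is all we need. An asterisk marks bootstrap quantities.

## 3. Main results

### 3.1. Assumptions

**Assumption A1.** $X_t=\mu+\sum_{j\ge0}\psi_j\varepsilon_{t-j}$ with $\psi_0=1$. The innovations are stationary and ergodic with marginal law $F$, and $\mathrm E|\varepsilon_t|^s<\infty$ for some $s\ge4$. Given the past innovations, $\varepsilon_t$ has mean zero and constant variance $\sigma^2>0$.

**Assumption A1′.** A1 holds and the innovations are i.i.d.

**Assumption A2.** $\sum_j j|\psi_j|<\infty$, and $\Psi(z)=\sum_j\psi_jz^j$ has no zero in $|z|\le1$.

**Assumption B.** The order is non-random, $p\to\infty$ and $p=o(n^{1/2})$.

A1, A1′ and A2 are Bühlmann's conditions, the last with his $r=1$. Assumption B is weaker than his $p=o((n/\log n)^{1/4})$.

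### 3.2. Bootstrapping the mean

For the mean, the innovations need not be independent.

**Theorem 3.1.** *Assume A1 with $s=4$, A2 and B.*

(i) $n\operatorname{var}^*(\bar X^*)-n\operatorname{var}(\bar X)=o_P(1)$.

(ii) *If also $n^{1/2}(\bar X-\mu)\Rightarrow\mathcal N(0,\sum_kR(k))$, then*
$$\sup_x\big|\mathbb P^*[n^{1/2}(\bar X^*-\bar X)\le x]-\mathbb P[n^{1/2}(\bar X-\mu)\le x]\big|=o_P(1).$$

**Remark 3.2.** This contains Theorem 3.1 of Bühlmann (1997). His Theorem 3.2, on rates for the bootstrap variance, is a separate matter and is not treated here.

### 3.3. Bootstrap for nonlinear estimators

Fix $m\ge1$ and measurable maps $g:\mathbb R^m\to\mathbb R^q$ and $f:\mathbb R^q\to\mathbb R^{\tilde q}$. With $N=n-m+1$, let
$$T_n=f\Big(N^{-1}\sum_{t=1}^Ng(X_t,\dots,X_{t+m-1})\Big),\qquad\theta=\mathrm E\,g(X_1,\dots,X_m).$$
Let $T_n^*$ be the same statistic computed from $X_1^*,\dots,X_n^*$, and let $\theta^*=\mathrm E^*g(X_1^*,\dots,X_m^*)$.

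**Assumption C.** $f$ is continuously differentiable near $\theta$, with Jacobian $J$ at $\theta$. For some $h\ge1$, some $K<\infty$ and all $x,y$,
$$|g(x)-g(y)|\le K(1+|x|+|y|)^h|x-y|.\tag{3.1}$$

Bühlmann assumes that the derivatives of $g$ of order $h$ are Lipschitz. These then grow at most linearly, so the first derivatives are $O((1+|x|)^h)$ and (3.1) follows. He requires $s=2(h+2)$.

**Theorem 3.3.** *Assume C, A1′ with $s=2(h+1)$, A2 and B. Then the covariance matrix of $N^{-1/2}\sum_{t=1}^Ng(X_t,\dots,X_{t+m-1})$ has a limit $\Sigma$. Put $V=J\Sigma J^{\mathrm T}$.*

(i) *The law of $n^{1/2}(T_n-f(\theta))$ converges weakly to $\mathcal N(0,V)$. The conditional law of $n^{1/2}(T_n^*-f(\theta^*))$ converges weakly to the same limit, in probability.*

(ii) *If the diagonal entries of $V$ are positive, then*
$$\sup_{x\in\mathbb R^{\tilde q}}\big|\mathbb P^*[n^{1/2}(T_n^*-f(\theta^*))\le x]-\mathbb P[n^{1/2}(T_n-f(\theta))\le x]\big|=o_P(1).\tag{3.2}$$

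The matrix $V$ may be singular in (ii). Bühlmann states (3.2) assuming only that the differentials of the components of $f$ do not vanish. His proof infers it from the common normal limit, and so tacitly uses the positivity in (ii). Without that positivity, (3.2) can be false.

**Example 3.4.** Let the $X_t$ be i.i.d. standard normal, with distribution function $G$. Take $m=1$, $g(x)=(x,x)$ and $f(u,v)=u-v+u^2$. Then $J=(1,-1)$, and all of Bühlmann's hypotheses hold for any order in his range. Here $T_n=\bar X^2$, $f(\theta)=0$ and $f(\theta^*)=\bar X^2$. Thus $\mathbb P[T_n\le f(\theta)]=0$, whereas Theorem 3.1 gives
$$\mathbb P^*[T_n^*\le f(\theta^*)]=\mathbb P^*[|\bar X^*|\le|\bar X|]=G(2|n^{1/2}\bar X|)-\tfrac12+o_P(1).$$
Since $n^{1/2}\bar X$ is standard normal, (3.2) fails at $x=0$.

## 4. Structural properties and proofs

We write $\|\cdot\|_r$ for the $L^r$ norm of a random vector and $|\cdot|_r$ for the $\ell^r$ norm of a sequence. Sequences are extended by zero to all of $\mathbb Z$. For convolutions, $|a*b|_r\le|a|_1|b|_r$.

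Besides the ergodic and martingale convergence theorems, we use three standard facts.

* **Mallows metric.** For laws on $\mathbb R$ with finite $s$th moment, let $d_s(F,G)$ be the least $L^s$ distance between random variables with these laws. It is a metric, and equals $\|F^{-1}(U)-G^{-1}(U)\|_s$ for $U$ uniform on $(0,1)$. Convergence in $d_s$ is equivalent to weak convergence together with convergence of the $s$th absolute moment (Bickel and Freedman 1981, Lemmas 8.1–8.3).
* **Finite dependence.** For a centred, strictly stationary, finitely dependent sequence in $L^2$, the normalized sums converge to the centred normal law with their limiting covariance (Brockwell and Davis 1987, Theorem 6.4.2, with the Cramér–Wold device).
* **Pólya's theorem.** Weak convergence to a law on $\mathbb R^k$ with continuous distribution function implies uniform convergence of the distribution functions (van der Vaart 1998, Lemma 2.11).

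### 4.1. Autoregressive approximation

Let $\Phi(z)=1/\Psi(z)=\sum_j\phi_jz^j$. By A2, $\Phi'=-\Psi'/\Psi^2$ is bounded on the open unit disc, so Parseval's identity gives $\sum j^2\phi_j^2<\infty$. Hence $\phi\in\ell^1$ by the Cauchy–Schwarz inequality, and $\varepsilon_t=\sum_j\phi_j(X_{t-j}-\mu)$. The tail $\tau_j=\phi_j1_{[j>p]}$ satisfies
$$|\tau|_1=o(1),\qquad|\tau|_2=O(1/p).\tag{4.1}$$
Note also that $|R|_1\le\sigma^2|\psi|_1^2$ and $\|\bar X-\mu\|_2\le\sigma|\psi|_1n^{-1/2}$. In the next two proofs we take $\mu=0$, which changes neither $\hat\phi$ nor $\hat F$.

**Lemma 4.1.** *Under A1, A2 and B, $|\hat\phi-\phi|_1=o_P(1)$ and $|\hat\psi-\psi|_1=o_P(1)$.*

*Proof.* Put $e_k=(\hat R(k)-R(k))1_{[|k|\le p]}$. For fixed $i,j$, the variables $\varepsilon_{t-i}\varepsilon_{t-j}-\sigma^21_{[i=j]}$, $t\in\mathbb Z$, are martingale differences with variance at most $\mathrm E\varepsilon_0^4$. Expanding the product and using Minkowski's inequality, we get for $0\le k\le p$
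$$\Big\|n^{-1}\sum_{t=1}^{n-k}(X_tX_{t+k}-R(k))\Big\|_2\le|\psi|_1^2\|\varepsilon_0\|_4^2\,n^{-1/2}.$$
The average on the left differs from $e_k$ by at most $pR(0)/n+3|\bar X|\,n^{-1}\sum_{t=1}^n|X_t|$. This bound is free of $k$ and is $O_P(n^{-1/2})$. Therefore
$$p^{1/2}|e|_2=O_P(pn^{-1/2})=o_P(1).\tag{4.2}$$

Let $a=\hat\phi-\phi+\tau$, which is supported on $\{1,\dots,p\}$. On this set $\hat R*\hat\phi=0$ by (2.1), and $(R*\phi)_k=\operatorname{cov}(\varepsilon_0,X_{-k})=0$. Consequently
$$R*a=R*\tau-e*\hat\phi\qquad\text{on }\{1,\dots,p\}.$$
Take the inner product with $a$. Since $a=a*\psi*\phi$, we have, with $c=\sigma^2/|\phi|_1^2$,
$$c|a|_2^2\le\sigma^2|a*\psi|_2^2=\langle a,R*a\rangle\le|a|_2\big(|R|_1|\tau|_2+|e|_2|\hat\phi|_1\big).$$
Now $|a|_1\le p^{1/2}|a|_2$ and $|\hat\phi|_1\le|\phi|_1+|a|_1$. So (4.1) and (4.2) yield
$$c|a|_1\le O(p^{-1/2})+o_P(1)\,(|\phi|_1+|a|_1).$$
Thus $|a|_1=o_P(1)$, and $|\hat\phi-\phi|_1=|a|_1+|\tau|_1=o_P(1)$.

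Finally, let $b=(\phi-\hat\phi)*\psi$, so that $|b|_1=o_P(1)$ and $\Psi(z)\sum_j\hat\phi_jz^j=1-\sum_jb_jz^j$. When $|b|_1<1$, the fitted polynomial has no zero in $|z|\le1$, and the geometric series gives $\hat\psi=\psi+\psi*\sum_{k\ge1}b^{*k}$. Hence $|\hat\psi-\psi|_1\le|\psi|_1|b|_1/(1-|b|_1)$. □

### 4.2. Properties of the bootstrap sample

We begin with the resampled innovations.

**Lemma 4.2.** *Under A1, A2 and B, $d_s(\hat F,F)=o_P(1)$.*

*Proof.* Write $[x]=\{(n-p)^{-1}\sum_{t=p+1}^n|x_t|^s\}^{1/s}$. The $\tilde\varepsilon_t$ are obtained by centring $u_t=\sum_{j=0}^p\hat\phi_jX_{t-j}$. By Minkowski's inequality,
$$[u-\varepsilon]\le|\hat\phi-\phi|_1\Big\{(n-p)^{-1}\sum_{t=1}^n|X_t|^s\Big\}^{1/s}+[\tau*X].$$
The first term is $o_P(1)$ by Lemma 4.1. The second has $L^s$ norm at most $|\tau|_1\|X_0\|_s\to0$.

Let $\bar F$ be the empirical law of $\varepsilon_{p+1},\dots,\varepsilon_n$ and $\bar\varepsilon$ its mean. Pairing $\tilde\varepsilon_t$ with $\varepsilon_t$ gives
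$$d_s(\hat F,\bar F)\le[\tilde\varepsilon-\varepsilon]\le2[u-\varepsilon]+|\bar\varepsilon|=o_P(1).$$
By stationarity, $\bar F$ is distributed as the empirical law of $\varepsilon_1,\dots,\varepsilon_{n-p}$. By the ergodic theorem, the latter converges to $F$ almost surely, both weakly and in $s$th absolute moment. So $d_s(\bar F,F)=o_P(1)$. □

Call $\lambda=(\mu,\psi,F)$ a *model* if $\mu\in\mathbb R$, $\psi$ is a one-sided summable sequence and $F$ is a law with finite $s$th moment. Measure the distance between models by
$$D(\lambda,\tilde\lambda)=|\mu-\tilde\mu|+|\psi-\tilde\psi|_1+d_s(F,\tilde F).$$
Lemmas 4.1 and 4.2 show that the fitted model $\hat\lambda=(\bar X,\hat\psi,\hat F)$ and the true triple $\lambda$ satisfy
$$D(\hat\lambda,\lambda)=o_P(1).\tag{4.3}$$
Nothing else about the fit will be used.

We realize all models on a single i.i.d. sequence $\{U_t\}_{t\in\mathbb Z}$ of uniform variables. For $g$ satisfying (3.1) and $s=2(h+1)$, put
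$$X_t(\lambda)=\mu+\sum_{j\ge0}\psi_jF^{-1}(U_{t-j}),\qquad Y_t(\lambda)=g(X_{t-m+1}(\lambda),\dots,X_t(\lambda)),$$
$$\theta(\lambda)=\mathrm EY_0(\lambda),\qquad S_N(\lambda)=N^{-1/2}\sum_{t=1}^N(Y_t(\lambda)-\theta(\lambda)).$$
A prime on a random variable means that $U_0$ has been replaced by an independent copy.

**Lemma 4.3.** *Let $Z_t=H(U_t,U_{t-1},\dots)$ be square-integrable random vectors. Then*
$$\Big\|\sum_{t=1}^N(Z_t-\mathrm EZ_t)\Big\|_2\le N^{1/2}\sum_{j\ge0}\|Z_j-Z_j'\|_2.$$

*Proof.* Let $\mathrm E_k$ denote conditional expectation given $\{U_t;t\le k\}$, and let $P_k=\mathrm E_k-\mathrm E_{k-1}$. By martingale convergence and the zero–one law, $Z_t-\mathrm EZ_t=\sum_{j\ge0}P_{t-j}Z_t$ in $L^2$. For fixed $j$, the terms $P_{t-j}Z_t$, $1\le t\le N$, are orthogonal. Each has norm $\|P_0Z_j\|_2=\|\mathrm E_0(Z_j-Z_j')\|_2\le\|Z_j-Z_j'\|_2$. Sum first over $t$ and then over $j$. □

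The next lemma is the heart of the proof.

**Lemma 4.4.** *If $\lambda_n=(\mu_n,\psi^{(n)},F_n)$ and $\lambda$ are non-random models with $D(\lambda_n,\lambda)\to0$, then $\theta(\lambda_n)\to\theta(\lambda)$ and*
$$\sup_{N\ge1}\|S_N(\lambda_n)-S_N(\lambda)\|_2\to0.$$

*Proof.* Since $h/s+1/s=1/2$, (3.1) and Hölder's inequality give
$$\|g(\xi)-g(\zeta)\|_2\le K(1+\|\xi\|_s+\|\zeta\|_s)^h\|\xi-\zeta\|_s\tag{4.4}$$
for random vectors $\xi,\zeta$. The norms $\|F_n^{-1}(U_0)\|_s$ and $\|X_t(\lambda_n)\|_s$ are bounded in $n$, and
$$\|X_t(\lambda_n)-X_t(\lambda)\|_s\le|\mu_n-\mu|+|\psi^{(n)}-\psi|_1\|F_n^{-1}(U_0)\|_s+|\psi|_1d_s(F_n,F)\to0.$$
Let $Z_t=Y_t(\lambda_n)-Y_t(\lambda)$. By (4.4), $\eta_n=\|Z_0\|_2\to0$, which proves the first claim.

We bound $\delta_j=\|Z_j-Z_j'\|_2$ in two ways. First, $\delta_j\le2\eta_n$, because $Z_j$ and $Z_j'$ are both distributed as $Z_0$. Secondly, replacing $U_0$ changes $X_t(\lambda)$ by $\psi_t\{F^{-1}(U_0')-F^{-1}(U_0)\}$, and likewise for $\lambda_n$. Put $w_j=\sum_{i=0}^{m-1}|\psi_{j-i}|$ and define $w_j^{(n)}$ in the same way from $\psi^{(n)}$. Applying (4.4) to each model separately gives
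$$\delta_j\le C(w_j+w_j^{(n)})\le2Cw_j+C|w_j^{(n)}-w_j|,$$
with $C$ independent of $j$ and $n$. By Lemma 4.3,
$$\sup_N\|S_N(\lambda_n)-S_N(\lambda)\|_2\le\sum_{j\ge0}\delta_j\le2\sum_{j\ge0}\min(\eta_n,Cw_j)+Cm|\psi^{(n)}-\psi|_1.$$
Since $\sum_jw_j<\infty$, the right-hand side tends to zero by dominated convergence. □

The same lemma also supplies the limit law.

**Corollary 4.5.** *For every model $\lambda$, the limit $\Sigma=\lim_N\operatorname{cov}S_N(\lambda)$ exists. If $D(\lambda_n,\lambda)\to0$ and $N=N(n)\to\infty$, then $S_N(\lambda_n)\Rightarrow\mathcal N(0,\Sigma)$ and $\operatorname{cov}S_N(\lambda_n)\to\Sigma$.*

*Proof.* By Lemma 4.4 it suffices to treat $\lambda_n=\lambda$. Let $\lambda^M$ be $\lambda$ with its filter cut off after lag $M$. The sequence $Y_t(\lambda^M)$ is finitely dependent, so $S_N(\lambda^M)\Rightarrow\mathcal N(0,\Sigma_M)$, where $\Sigma_M=\lim_N\operatorname{cov}S_N(\lambda^M)$.

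By Lemma 4.4, $S_N(\lambda^M)\to S_N(\lambda)$ in $L^2$ as $M\to\infty$, uniformly in $N$. In particular $\sup_N\|S_N(\lambda)\|_2<\infty$. Hence the covariance matrices, and the characteristic functions at any fixed point, also converge uniformly in $N$. We may therefore interchange the limits in $M$ and $N$, which gives both assertions with $\Sigma=\lim_M\Sigma_M$. □

### 4.3. Proofs of main results

*Proof of Theorem 3.3.* Let $\lambda$ be the true model, $N=n-m+1$ and $Q=\mathcal N(0,V)$. For any model $\nu$, denote by $Q_n(\nu)$ the law of
$$n^{1/2}\big\{f\big(\theta(\nu)+N^{-1/2}S_N(\nu)\big)-f(\theta(\nu))\big\}.\tag{4.5}$$
By A1′, the law of $n^{1/2}(T_n-f(\theta))$ is $Q_n(\lambda)$. By (2.2), the conditional law of $n^{1/2}(T_n^*-f(\theta^*))$ is $Q_n(\hat\lambda)$.

Take any non-random sequence $\lambda_n\to\lambda$. Then $\theta(\lambda_n)\to\theta$ by Lemma 4.4, and $S_N(\lambda_n)\Rightarrow\mathcal N(0,\Sigma)$ by Corollary 4.5. Continuous differentiability gives $f(y)-f(x)=J(y-x)+o(|y-x|)$ as $x,y\to\theta$. So for $\nu=\lambda_n$ the variable (4.5) equals $JS_N(\lambda_n)+o_P(1)$, and $Q_n(\lambda_n)\Rightarrow Q$.

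Let $\Delta$ be the Prohorov distance for (i) and the Kolmogorov distance for (ii). In case (ii) the marginals of $Q$ are continuous, hence so is its distribution function, and Pólya's theorem applies. In both cases $\Delta(Q_n(\lambda_n),Q)\to0$ for every sequence $\lambda_n\to\lambda$. Equivalently,
$$\sup\{\Delta(Q_n(\nu),Q):D(\nu,\lambda)\le r_n\}\to0\qquad\text{whenever }r_n\to0.$$
By (4.3) we can choose $r_n\to0$ with $\mathbb P[D(\hat\lambda,\lambda)\le r_n]\to1$. Thus $\Delta(Q_n(\hat\lambda),Q)=o_P(1)$. Also $\Delta(Q_n(\lambda),Q)\to0$, and both parts follow. □

*Proof of Theorem 3.1.* Take $m=h=1$, $s=4$, and let $f$ and $g$ be the identity. Relation (4.3) was proved under A1, so it remains available. Although $\{X_t(\lambda)\}$ need not have the law of $\{X_t\}$, it has the same autocovariances. Hence
$$\operatorname{var}S_n(\lambda)=n\operatorname{var}(\bar X)\to\Sigma=\sum_kR(k)=\sigma^2\Psi(1)^2>0.$$
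Since $\hat F$ is centred, $\theta(\hat\lambda)=\bar X$. We pass from non-random $\lambda_n$ to $\hat\lambda$ in Corollary 4.5 exactly as in the preceding proof. This gives $n\operatorname{var}^*(\bar X^*)=\Sigma+o_P(1)$, which is (i). It also shows that the conditional law of $n^{1/2}(\bar X^*-\bar X)$ tends to $\mathcal N(0,\Sigma)$ in Kolmogorov distance, in probability. Together with the assumed limit for $\bar X$ and Pólya's theorem, this is (ii). □
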